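\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BN}{\mathbf{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf A Cantor Dimension as the Critical Exponent for Comparison\\ in Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Zhou, Feng and Yong gave a comparison theorem for first order quasi-variational inequalities (QVIs) of impulse control. It concerns functions that have growth order $\gamma<1$, are Lipschitz in time, and are $\kappa$-H\"older in space, where $\kappa$ is less than the growth exponent $\beta$ of the impulse cost. We show that the theorem fails at $\kappa=\beta$, and we find the sharp replacement. Let the impulse cost be $\ell_0+|\xi|^\beta$ with $\ell_0>0$ and $0<\beta<1$, and let impulses lie in a closed convex cone $K$. Consider terminal costs bounded below, and Hamiltonians that satisfy the usual continuity condition and have Lipschitz constant $O(1+|x|^\mu)$ in the gradient, $0\le\mu\le1$. For $\beta\le\kappa\le1$, comparison holds for all such data if and only if $\mu\le1-(1-d)\min\{1,\gamma/\beta\}$. Here $d=\beta$ if $K$ is not a linear subspace. If $K=\R^n$, then $d$ is the dimension of an explicit Cantor set, equal to $\log2/\log(9/4)$ when $\beta=1/2$. Up to and including the critical exponent, the classical definition of super-solution suffices. Above it, a QVI with a smooth affine Hamiltonian has a continuum of Lipschitz solutions in the class.

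\medskip
\noindent{\bf Keywords:} quasi-variational inequality, viscosity solution, comparison theorem, non-uniqueness, impulse control, Cantor set.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49L25, 35F21, 28A80.

\section{Introduction}

Dynamic programming for a deterministic impulse control problem on $[0,T]$ gives the quasi-variational inequality (QVI)
\begin{equation}\label{QVI}
\begin{cases}
\min\big\{V_t+H(t,x,V_x),\ \BN[V]-V\big\}=0,&(t,x)\in[0,T)\times\R^n,\\
V(T,x)=h(x),&x\in\R^n,
\end{cases}
\end{equation}
with the obstacle operator
$$\BN[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\xi)+\ell(t,\xi)\big\}.$$
Here $K\subseteq\R^n$ is a closed convex cone and $\ell$ is the impulse cost. Two notions of super-solution will be relevant. The first is the classical one \cite{Barles,TY}, and the second is due to Zhou, Feng and Yong \cite{ZFY}.

\begin{definition}\label{def}
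Let $V$ be continuous on $[0,T]\times\R^n$.

(i) $V$ is a \emph{sub-solution} of \eqref{QVI} if $V(T,\cdot)\le h$ and
$$\min\big\{\varphi_t+H(t,x,\varphi_x),\ \BN[V]-V\big\}\ge0$$
at every local maximum point of $V-\varphi$ in $[0,T)\times\R^n$, for every smooth $\varphi$.

(ii) $V$ is a \emph{super-solution} if $V(T,\cdot)\ge h$ and the same expression is $\le0$ at every local minimum point of $V-\varphi$ in $[0,T)\times\R^n$.

(iii) $V$ is a \emph{modified super-solution} if it is a super-solution and $V\le\BN[V]$.

(iv) $V$ is a \emph{solution} if it is both a sub-solution and a super-solution.
\end{definition}

For continuous $\ell$, a function is a sub-solution exactly when it is a viscosity sub-solution of $V_t+H=0$ with $V(T,\cdot)\le h$ and it satisfies $V\le\BN[V]$ on $[0,T]\times\R^n$ \cite[Lemma 2.1]{ZFY}. Hence (ii) and (iii) lead to the same solutions.

Theorem 3.1 of \cite{ZFY} compares sub-solutions with modified super-solutions among functions satisfying
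\begin{equation}\label{class}
|V(t,x)|\le C(1+|x|^\gamma),\qquad |V(t,x)-V(s,y)|\le C\big(|t-s|+|x-y|^\kappa\big).
\end{equation}
The Hamiltonian may grow like $|x|^\mu$, and the exponents are restricted by $\gamma<1$, $\mu<1$ and $\kappa<\beta$. The number $\beta$ is the exponent in the bound $\ell(t,\xi)\ge\alpha|\xi|^\beta$ used in the proof there. The condition $\kappa<\beta$ keeps optimal impulses bounded, and it is natural to ask whether it is only a convenience.

Under other hypotheses, comparison is known with the classical definition. Seydel \cite{Seydel}, following Ishii \cite{Ishii}, assumes a strict super-solution that dominates the growth of the solutions. Finding one is a problem-dependent matter, as Azimzadeh \cite{Az} points out. Cosso \cite{Cosso} treats games with bounded coefficients. Barles, Dharmatti and Ramaswamy \cite{BDR} allow unbounded data in hybrid systems, with non-negative running costs and a bounded set of jump destinations. We know of no earlier result that locates the boundary of comparison in the class \eqref{class}.

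The purpose of this paper is to find that boundary for the cost $\ell_0+|\xi|^\beta$, $0<\beta<1$. Under the assumptions of Section 2, and for $\kappa\ge\beta$, it is
$$\mu=1-(1-d)\min\{1,\gamma/\beta\}.$$
If $K$ is not a linear subspace, then $d=\beta$. If $K=\R^n$, then
$$d=\frac{\log2}{\log\lambda},\qquad\text{where }\lambda>2\text{ solves }\ \lambda^\beta+(\lambda-2)^\beta=2.$$
For example, let $n=1$ and $\beta=\gamma=\kappa=\frac12$. Then comparison holds for all data exactly when $\mu\le\frac12$ if $K=[0,\infty)$, and exactly when $\mu\le\log2/\log(9/4)=0.8547\ldots$ if $K=\R$. In particular, the condition $\kappa<\beta$ of \cite{ZFY} cannot be weakened to $\kappa\le\beta$. Nor does the modified definition enlarge the range of exponents.

The mechanism is as follows. An optimal impulse lowers the value of a solution by its cost. If the solution is bounded below, the lost height must be regained by free motion between impulses. Uniqueness fails when a trajectory can alternate these two moves and reach infinity in finite time. The H\"older condition seems to make climbing slow. However, a H\"older function can do its climbing on a Cantor-like set, whose gaps the trajectory crosses by impulses. The critical exponent measures how thin this set can be.

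Section 2 states the main theorem and constructs the examples. Section 3 proves comparison up to the critical exponent. The inequality showing that our Cantor set is the thinnest possible is proved in the Appendix.

\section{Non-Uniqueness above the Critical Exponent}

Fix $\beta\in(0,1)$, $\gamma\in[0,1)$, $\kappa\in(0,1]$ and $\mu\in[0,1]$. Let $\cV(\gamma,\kappa)$ be the set of functions satisfying \eqref{class} for some $C$. We use the following assumptions.

\medskip
\noindent{\bf(A1)} The function $h$ is continuous and bounded below. The function $H$ is continuous, and there are $L>0$ and moduli of continuity $\omega_R$ such that
\begin{align*}
|H(t,x,p)-H(t,x,q)|&\le L(1+|x|^\mu)|p-q|,\\
|H(t,x,p)-H(t,y,p)|&\le\omega_R\big(|x-y|(1+|p|)\big)\qquad\text{for }|x|,|y|\le R.
\end{align*}

\noindent{\bf(A2)} The function $\ell$ is continuous on $[0,T]\times K$, and $\ell(t,\xi)\ge\ell_0+|\xi|^\beta$ for some $\ell_0>0$.
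\medskip

A positive coefficient in front of $|\xi|^\beta$ can be removed by scaling $V$. No convexity of $H$ is assumed. The second inequality in (A1) is the usual structure condition. It is stronger than its counterpart in \cite{ZFY}, whose modulus may depend on $|p|$ arbitrarily. Without a condition of this kind, continuous solutions need not be unique even when there are no impulses \cite[Section V]{CL}. Our examples satisfy both versions.

For $\rho>0$, let $\lambda(\rho)\in(2,2^{1/\beta})$ be the unique root of
\begin{equation}\label{lambda}
\rho\,(2-\lambda^\beta)=(\lambda-2)^\beta,\qquad\text{and put}\qquad d(\rho)=\frac{\log2}{\log\lambda(\rho)}.
\end{equation}
Thus $d(\rho)$ is the dimension of the Cantor set generated by two similarities of ratio $1/\lambda(\rho)$. It decreases continuously from $1$ to $\beta$ as $\rho$ increases from $0$ to $\infty$. Set
$$\sigma=\min\{1,\gamma/\beta\},\qquad\mu_*(d)=1-(1-d)\sigma.$$

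\begin{theorem}\label{main}
Let $\ell(t,\xi)=\ell_0+|\xi|^\beta$ with $\ell_0>0$. Suppose that one of the following three cases holds, and define $d$ accordingly:
$$d=\begin{cases}
1,&\kappa<\beta,\\
d(1),&\kappa\ge\beta\text{ and }K=\R^n,\\
\beta,&\kappa\ge\beta\text{ and $K$ is not a linear subspace}.
\end{cases}$$

{\rm(i)} If $\mu\le\mu_*(d)$ and {\rm(A1)} holds, then $U\le W$ for every sub-solution $U$ and every super-solution $W$ of \eqref{QVI} in $\cV(\gamma,\kappa)$.

{\rm(ii)} If $\mu_*(d)<\mu\le1$, there are smooth $h$ and $H$ satisfying {\rm(A1)}, with $H$ independent of $t$ and affine in $p$, for which \eqref{QVI} has a continuum of Lipschitz solutions in $\cV(\gamma,\kappa)$.
\end{theorem}

For $n=1$ the three cases cover every cone $K\ne\{0\}$. Part (ii) will follow from the next result, which also keeps track of the H\"older constant.

\begin{theorem}\label{example}
Let $\ell(t,\xi)=\ell_0+|\xi|^\beta$ with $\ell_0>0$. Let $\gamma>0$, $\rho\ge1$ and $\mu_*(d(\rho))<\mu\le1$. Assume that $K\ne\{0\}$, and that either $\rho=1$ or $K$ is not a linear subspace. Then there are a unit vector $e\in K$ and a smooth Lipschitz function $h$, bounded below, such that \eqref{QVI} with
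\begin{equation}\label{Hex}
H(x,p)=\big(1+(x\cdot e)^2\big)^{\mu/2}\;e\cdot\big(p-h_x(x)\big)
\end{equation}
has pairwise distinct solutions $V^s$, $0\le s\le T$. They belong to $\cV(\gamma,\kappa)$ for every $\kappa\in[\beta,1]$, and
$$|V^s(t,x)-V^s(t,y)|\le\ell_0+\rho|x-y|^\beta.$$
\end{theorem}

We first construct a function on the line which, outside a sparse set, equals its own obstacle for impulses to the right.

\begin{lemma}\label{profile}
Let $\gamma>0$, $r>0$ and $\mu>\mu_*(d(r))$. There are a Lipschitz function $v\in C^\infty(\R)$, a set $Q\subset(0,\infty)$ and a smooth function $\chi:\R\to[0,1]$ with the following properties.

{\rm(a)} $0\le v(x)\le C(1+|x|^\gamma)$, and for $x\le y$,
$$-\ell_0-(y-x)^\beta\le v(y)-v(x)\le\ell_0+r(y-x)^\beta.$$

{\rm(b)} For every $x\in Q$ there is $x'>x$ with $v(x)=v(x')+\ell_0+(x'-x)^\beta$.

{\rm(c)} $\chi=1$ outside $Q$, and $\int_0^\infty\chi(x)(1+x^2)^{-\mu/2}dx<\infty$.
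\end{lemma}

\begin{proof}
\emph{Step 1: descents.} Define $w$ on $(-\infty,1]$ by $w=0$ on $(-\infty,0]$ and $w'(y)=e^{1-1/y}$ on $(0,1]$. For $z\ge0$ put
$$\psi(z)=\min_{0\le y\le\min\{z,1\}}\big\{w(y)+(z-y)^\beta\big\}.$$
Since $0\le w'\le1$, we have $\psi=w$ on $[0,1]$. It follows from this and the definition that
\begin{equation}\label{psi}
0\le\psi(z)-\psi(z')\le(z-z')^\beta\quad(z'\le z),\qquad\big((z-1)^+\big)^\beta\le\psi(z)\le z^\beta.
\end{equation}
Let $z\ge2$. The $y$-derivative of $w(y)+(z-y)^\beta$ has the sign of
$$1-1/y+(1-\beta)\log(z-y)-\log\beta.$$
This expression tends to $-\infty$ as $y\downarrow0$, is positive at $y=1$, and has $y$-derivative at least $\beta$. So the minimizer $y(z)$ is unique and depends smoothly on $z$. Since $w'(y(z))\le\beta$, it lies in $(0,y_*]$, where $y_*=1/(1-\log\beta)<1$. In particular, $\psi$ is smooth on $(2,\infty)$, with $0\le\psi'\le1$.

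A \emph{descent of size $G>0$} is a function on an interval $[b-G-1,b]$ of the form
$$x\mapsto\text{const}+\min\{\psi(b-x),G^\beta\}.$$
By \eqref{psi} it is non-increasing, it falls by exactly $G^\beta$, and it is $\beta$-H\"older with constant $1$. The minimum equals $\psi(b-x)$ when $b-x\le G$.

\emph{Step 2: self-similar blocks.} Let $\lambda=\lambda(r)$, $A_j=r\lambda^{\beta j}$ and $G_j=(\lambda-2)\lambda^j$. By \eqref{lambda},
$$A_{j+1}=2A_j-G_j^\beta,\qquad G_j^\beta<A_j.$$
Let $B_0(x)=r(x-1)^+$ on $[0,2]$. Form $B_{j+1}$ by joining continuously, from left to right, the graph of $B_j$, a descent of size $G_j$, and a translate of the graph of $B_j$. Then $B_j$ is defined on $[0,L_j]$, where $L_j=\lambda^j+2^{j+1}-1$. We claim that
$$0=B_j(0)\le B_j\le B_j(L_j)=A_j,$$
and that $B=B_j$ satisfies
\begin{equation}\label{updown}
-(y-x)^\beta\le B(y)-B(x)\le r(y-x)^\beta\qquad(x\le y).
\end{equation}

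Both claims hold for $j=0$, and the first passes directly to $j+1$. To prove \eqref{updown} for $B=B_{j+1}$, let $[a,b]$ be the interval of the middle descent. We may assume that $x$ and $y$ do not lie in the same copy of $B_j$.

Replacing $x$ by $\max\{x,a\}$ and $y$ by $\min\{y,b\}$ does not increase either $B(y)-B(x)$ or $y-x$. So the lower bound follows from Step 1.

If $x$ or $y$ lies in $[a,b]$, the upper bound follows from the monotonicity of the descent and the induction hypothesis. If $x<a$ and $y>b$, write $B(a)-B(x)=r\alpha_1^\beta$ and $B(y)-B(b)=r\alpha_2^\beta$. By induction, $\alpha_1,\alpha_2\in[0,\lambda^j]$ and $\alpha_1+\alpha_2+G_j\le y-x$. The function
$$r\alpha_1^\beta+r\alpha_2^\beta-G_j^\beta-r(\alpha_1+\alpha_2+G_j)^\beta$$
increases in each $\alpha_i$ and vanishes at $\alpha_1=\alpha_2=\lambda^j$. Hence it is non-positive, and the upper bound follows.

\emph{Step 3: assembling the blocks.} A \emph{tooth of level $j$} is $B_j$ followed by a descent of size $A_j^{1/\beta}$. It is non-negative and vanishes at both ends. It contains $2^j$ translates of $B_0$ and $2^j$ descents. It satisfies \eqref{updown}, by the same reductions as in Step 2.

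Let $v_0=0$ on $(-\infty,0]$. On $[0,\infty)$, place consecutively
$$n_j=\big\lceil\lambda^{j(1/\sigma-1)}\big\rceil$$
teeth of level $j$, for $j=0,1,2,\dots$. Since $v_0\ge0$ and $v_0$ vanishes between teeth, $v_0$ satisfies \eqref{updown} on all of $\R$. For $j\ge1$, the teeth of level $j$ lie in the region
\begin{equation}\label{position}
x\ge n_{j-1}\lambda^{j-1}\ge\lambda^{(j-1)/\sigma}.
\end{equation}
Their height is $r\lambda^{\beta j}$, and $\beta\sigma\le\gamma$. Therefore $v_0(x)\le C(1+|x|^\gamma)$.

\emph{Step 4: smoothing.} Consider a descent of size $G\ge5$ with right endpoint $b$. It is followed by a translate of $B_0$, which is constant on its first unit interval. Thus
$$v_0(x)=v_0(b)+w(b-x)\ \text{ on }(b-1,b+1),\qquad v_0(x)=v_0(b)+\psi(b-x)\ \text{ on }(b-G,b-2).$$
All these intervals are disjoint, and on them $v_0$ is smooth with $|v_0'|\le1$.

Choose smooth $\chi_1,\chi_2:\R\to[0,1]$ with bounded derivatives as follows. The function $\chi_1$ is supported in the intervals $(b-1,b+1)$ and equals $1$ on each $[b-y_*,b]$. The function $\chi_2$ is supported in the intervals $(b-G,b-2)$ and equals $1$ on each $[b-G+1,b-3]$. Let $Q$ be the union of the intervals $[b-G+1,b-3]$.

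As $v_0$ is uniformly H\"older, it has a mollification $\tilde v_0$ with bounded derivative and $|\tilde v_0-v_0|\le\ell_0/2$. Put
$$v=\chi_1v_0+\chi_2(v_0+\ell_0)+(1-\chi_1-\chi_2)(\tilde v_0+\ell_0/2).$$
Then $v$ is smooth and Lipschitz, and $v_0\le v\le v_0+\ell_0$. This gives (a). For $x\in[b-G+1,b-3]$, take $x'=b-y(b-x)\in[b-y_*,b]$. Then
$$v(x)=v_0(b)+\psi(b-x)+\ell_0=v_0(b)+w(b-x')+(x'-x)^\beta+\ell_0=v(x')+\ell_0+(x'-x)^\beta,$$
which is (b).

Finally, choose a smooth $\chi:\R\to[0,1]$ that equals $1$ outside $Q$ and vanishes at distance at least $1$ from $\R\setminus Q$. In a tooth of level $j$, the set $\{\chi>0\}$ has measure at most $10\cdot2^j$. By \eqref{position} and the identity $2=\lambda^{d(r)}$, the integral in (c) is at most
$$C\sum_{j\ge0}n_j2^j\lambda^{-j\mu/\sigma}\le C'\sum_{j\ge0}\lambda^{j(\mu_*(d(r))-\mu)/\sigma}<\infty.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
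Choose $r<\rho$ with $\mu>\mu_*(d(r))$, and take $v,Q,\chi$ from Lemma \ref{profile}. Let $f(z)=(1+z^2)^{\mu/2}$. Since $\mu\le1$, there is $X>0$ with $\int_{-X}^0dz/f>T$. Change $\chi$ smoothly on $(-\infty,-X)$, keeping its values in $[0,1]$, so that it vanishes on $(-\infty,-X-1]$. Define
$$\theta(z)=\int_z^\infty\frac{\chi(y)}{f(y)}\,dy.$$
This function is smooth, bounded, Lipschitz and non-increasing, and it tends to $0$ at $+\infty$. Moreover,
\begin{equation}\label{theta}
1+f\theta'\ge0\ \text{ on }\R,\qquad1+f\theta'=0\ \text{ on }\{\theta\le T\}\setminus Q.
\end{equation}
Being bounded and Lipschitz, $\theta$ is $\beta$-H\"older. Choose $\eps>0$ so that $\eps\theta$ has $\beta$-H\"older constant at most $\rho-r$.

If $\rho=1$, let $e$ be any unit vector in $K$. Otherwise choose a unit vector $e\in K\cap K^*$, where $K^*=\{y:\ y\cdot\xi\ge0\text{ for all }\xi\in K\}$. Such a vector exists. Indeed, if $K\cap K^*=\{0\}$, then $K+K^*=\R^n$ by duality. For $\xi\in K$ we could then write $-\xi=\xi'+y$ with $\xi'\in K$ and $y\in K^*$. This gives $-y\in K$, so $y=0$ and $-\xi\in K$. Thus $K$ would be a subspace.

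Writing $z=x\cdot e$, set $h(x)=v(z)-\eps\theta(z)$, and for $0\le s\le T$ set
\begin{equation}\label{Vs}
V^s(t,x)=h(x)+\eps\min\{0,\ t+\theta(z)-s\}=\min\big\{h(x),\ v(z)+\eps(t-s)\big\}.
\end{equation}
Then $V^s(T,\cdot)=h$. Also $V^s(0,ze)-h(ze)\to-\eps s$ as $z\to\infty$, so the $V^s$ are distinct.

For $z\le z'$, both $F=v$ and $F=v-\eps\theta$ satisfy
\begin{equation}\label{twosided}
-\ell_0-(z'-z)^\beta\le F(z')-F(z)\le\ell_0+\rho(z'-z)^\beta.
\end{equation}
The lower bound uses the monotonicity of $\theta$, and the upper bound uses the choice of $\eps$. These inequalities are preserved by taking minima, so they hold for $V^s(t,\cdot)$ as a function of $z$. As $V^s$ is also Lipschitz, the regularity and growth assertions follow.

Next, \eqref{twosided} gives $V^s\le\BN[V^s]$. If $\rho=1$, this is because $|\xi\cdot e|\le|\xi|$. Otherwise it is because $0\le\xi\cdot e\le|\xi|$ for $\xi\in K$.

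Let $m$ be a smooth non-decreasing function. By \eqref{Hex} and \eqref{theta}, the function $V=h+\eps m(t+\theta-s)$ satisfies
$$V_t+H(x,V_x)=\eps m'(t+\theta-s)\,(1+f\theta')\ge0.$$
Letting $m$ tend uniformly to $\min\{0,\cdot\}$, we see by stability that $V^s$ is a sub-solution.

Finally, let $V^s-\varphi$ have a local minimum at $(t,x)$ with $t<T$. There are three cases.
\begin{itemize}
\item If $V^s(t,x)=h(x)$, then $h-\varphi$ also has a local minimum there. Hence $\varphi_t\le0$ and $\varphi_x=h_x$, so $\varphi_t+H\le0$.
\item If $V^s(t,x)<h(x)$ and $z\notin Q$, then $\theta(z)<T$ and $V^s=v+\eps(t-s)$ near $(t,x)$. Hence $\varphi_t+H\le\eps(1+f\theta')=0$.
\item If $V^s(t,x)<h(x)$ and $z\in Q$, take $z'>z$ from Lemma \ref{profile}(b). The impulse $(z'-z)e\in K$ gives
$$\BN[V^s](t,x)\le v(z')+\eps(t-s)+\ell_0+(z'-z)^\beta=V^s(t,x).$$
\end{itemize}
Thus $V^s$ is a super-solution.
\end{proof}

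\begin{remark}
For $\mu<1$ these data satisfy hypotheses (H1)--(H2) of \cite{ZFY}. The cost is continuous, sub-additive, coercive and independent of time. The Hamiltonian is smooth, with $|H|\le C(1+|x|^\mu)(1+|p|)$. The remaining condition is
$$|h(x)-h(y)|\le C(1+|x|^\mu+|y|^\mu)|x-y|^\gamma.$$
It holds because $h$ is Lipschitz and $|h(x)|\le C(1+|x|^\beta)$, with $\beta<\mu$. Taking $\rho=1$, we conclude that \cite[Theorem 3.1]{ZFY} becomes false at $\kappa=\beta$ for every $\beta\in(0,1)$, every $\gamma\in(0,1)$ and every cone $K\ne\{0\}$.

The Hamiltonian \eqref{Hex} comes from an impulse control problem with the Lipschitz drift $f(x\cdot e)e$ and the running cost $-f(x\cdot e)\,e\cdot h_x$. The value function of that problem is $V^0=h$. The running cost is unbounded below, which (H1) of \cite{ZFY} permits. The examples therefore do not bear on control problems with non-negative running cost, such as those of \cite{BDR} and of the Appendix of \cite{ZFY}.
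\end{remark}

\section{Comparison up to the Critical Exponent}

The next theorem allows a general cost and an arbitrary cone. It uses only Definition \ref{def}(ii).

\begin{theorem}\label{comparison}
Let {\rm(A1)--(A2)} hold. Let $U\in\cV(\gamma,\kappa)$ be a sub-solution and $W\in\cV(\gamma,\kappa)$ a super-solution of \eqref{QVI}. Suppose that $\mu\le\mu_*(d)$, where $d$ is given by one of the following.

{\rm(a)} $d=\beta$, with no further assumption.

{\rm(b)} $d=d(\rho)$, where $\rho\ge1$ and, for some constant $C$,
\begin{equation}\label{rho}
|U(T,x)-U(T,y)|\le C+\rho|x-y|^\beta,\qquad x,y\in\R^n.
\end{equation}

{\rm(c)} $d=1$, and $\kappa<\beta$.

\noindent Then $U\le W$ on $[0,T]\times\R^n$.
\end{theorem}

A sub-solution remains one when $h$, $H$ and $\ell$ are increased. So the theorem also compares two QVIs with ordered data, as in \cite{ZFY}.

Throughout the proof, $C$ is a common constant for $U$ and $W$ in \eqref{class}, and $Z=U-W$. The Lipschitz condition in time gives
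\begin{equation}\label{bounds}
Z\le2CT,\qquad W\ge\inf h-CT.
\end{equation}
By \eqref{bounds} and (A2), the infimum in $\BN[W]$ is attained, and the minimizers are bounded locally uniformly in $(t,x)$. Hence the set
$$J=\{(t,x):\ \BN[W](t,x)\le W(t,x)\}$$
is closed. For $R\ge1$ put $M=L(1+R^\mu)$. The first lemma is the standard finite speed of propagation argument; see \cite{CL}, and \cite{BDR} for its use with impulses.

\begin{lemma}\label{leg}
Let $0<t_0<T$, $|x_0|<R$ and $Z(t_0,x_0)>0$. There is a point $(t_1,y)$ with $t_0\le t_1<T$ and $|y|\le R$ such that
$$|y-x_0|\le M(t_1-t_0),\qquad Z(t_1,y)\ge Z(t_0,x_0),$$
and either $(t_1,y)\in J$ or $|y|=R$.
\end{lemma}

\begin{proof}
In the open set $O=\big((0,T)\times\{|x|<R\}\big)\setminus J$, the functions $U$ and $W$ are a viscosity sub- and super-solution of $V_t+H=0$. We claim that for $\varphi\in C^1$,
\begin{equation}\label{diff}
\varphi_t+M|\varphi_x|\ge0\quad\text{at each local maximum point of $Z-\varphi$ in }O.
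\end{equation}
We may assume that the maximum is strict. Near it, maximize
$$U(t,x)-W(s,y)-\varphi(t,x)-\frac{|x-y|^2}{2\eps}-\frac{|t-s|^2}{2\delta}.$$
With $p=(x-y)/\eps$, subtracting the two viscosity inequalities gives
$$\varphi_t+H(t,x,p+\varphi_x)-H(s,y,p)\ge0.$$
Send $\delta\to0$ and then $\eps\to0$. Since $|x-y|(1+|p|)\to0$ (see \cite[Lemma 3.1]{CIL}), assumption (A1) yields \eqref{diff}.

Now put
$$q_\delta=\sqrt{|x-x_0|^2+\delta^2}-\delta-M(t-t_0),\qquad\varphi=\frac{(q_\delta^+)^2}{\delta}-\delta(t-t_0).$$
Then $\varphi_t+M|\varphi_x|\le-\delta$. So a maximum point of $Z-\varphi$ over $[0,T]\times\{|x|\le R\}$ lies outside $O$. At such a point,
$$Z\ge Z(t_0,x_0)-\delta T+(q_\delta^+)^2/\delta.$$
Any limit $(t_1,y)$ of these points as $\delta\to0$ lies outside $O$ and satisfies the two asserted inequalities. The first gives $t_1\ge t_0>0$. The second gives $t_1<T$, because $Z(T,\cdot)\le0$. Hence $(t_1,y)\in J$ or $|y|=R$.
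\end{proof}

Put $u=U(T,\cdot)$ and define
$$S(x,y)=u(y)-u(x)+|y-x|^\beta.$$
We call $z_0,\dots,z_N$ a \emph{$c_0$-path} if $S(z_{i-1},z_i)\le c_0$ for $1\le i\le N$. Each step of such a path is either short or descends $u$ by almost the cost of an impulse.

\begin{lemma}\label{path}
There are constants $c_0,C_1>0$ with the following property. Suppose that $t_0>0$, $\tau>0$, $Z(t_0,x_0)>0$, and $Z\le0$ for $t>t_0+\tau$. Then for every $R>\max\{1,|x_0|\}$ there is a $c_0$-path starting at $z_0=x_0$ such that
$$|z_i|<R\quad(i<N),\qquad|z_N|\ge R,\qquad u(z_N)\ge-c_0,\qquad N\le C_0+C_1\tau R^\mu.$$
Here $C_0$ depends on $(t_0,x_0)$ but not on $R$.
\end{lemma}

\begin{proof}
Given $(t_i,x_i)$ with $|x_i|<R$ and $Z(t_i,x_i)>0$, take $(t_{i+1},y_{i+1})$ from Lemma \ref{leg}. Stop if $|y_{i+1}|=R$. Otherwise this point lies in $J$, so there is $\xi\in K$ such that $x_{i+1}=y_{i+1}+\xi$ satisfies
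\begin{equation}\label{jump}
W(t_{i+1},x_{i+1})+\ell(t_{i+1},\xi)\le W(t_{i+1},y_{i+1}).
\end{equation}
Since $U\le\BN[U]$, we get $Z(t_{i+1},x_{i+1})\ge Z(t_{i+1},y_{i+1})$. Stop if $|x_{i+1}|\ge R$, and otherwise repeat.

We have $Z>0$ at all the points constructed. So all times lie in $[t_0,t_0+\tau]$, and the lengths $e_i=|y_{i+1}-x_i|$ satisfy $\sum e_i\le M\tau$. Between $(t_i,x_i)$ and $(t_{i+1},y_{i+1})$, the value of $W$ increases by at most
$$C(t_{i+1}-t_i)+Ce_i^\kappa\le C(t_{i+1}-t_i)+\ell_0/2+C'e_i,$$
where $C'$ depends only on $C,\kappa,\ell_0$. At each impulse it decreases by at least $\ell_0$. After $m$ impulses we therefore have
\begin{equation}\label{count}
m\ell_0/2\le W(t_0,x_0)-\inf W+CT+C'M\tau.
\end{equation}
Thus the construction stops.

List the points $x_0,y_1,x_1,y_2,\dots$, and divide each segment $[x_i,y_{i+1}]$ into at most $e_i+1$ steps of length at most $1$. The resulting path has $N\le2m+1+M\tau$ steps. By \eqref{count}, this is the required bound on $N$.

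A step of length at most $1$ has $S\le C+1$. For an impulse from $y$ to $x$ at time $t$, we obtain from \eqref{jump}, (A2) and \eqref{bounds} that
$$S(y,x)\le2CT+\big[W(t,x)-W(t,y)+|x-y|^\beta\big]+Z(t,x)-Z(t,y)\le4CT.$$
Finally, $U>W$ at the last point constructed, so $u(z_N)\ge\inf h-2CT$.
\end{proof}

We now need a lower bound for the number of steps in a path. The following estimate is the key to the sharp exponent.

\begin{proposition}\label{chain}
In cases {\rm(a)} and {\rm(b)} of Theorem \ref{comparison}, for each $c_0>0$ there is $C_2$ such that every $c_0$-path with $N\ge1$ steps satisfies
$$S(z_0,z_N)\le C_2N^{\beta/d}.$$
\end{proposition}

In case (a) this is just the triangle inequality for $S$. Case (b) is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{comparison}]
We first show that the paths of Lemma \ref{path} satisfy
\begin{equation}\label{lower}
N\ge cR^{\mu_*(d)}\qquad\text{for all large }R,
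\end{equation}
with $c>0$ independent of $t_0,x_0,\tau$.

In case (c), each step satisfies $|z_i-z_{i-1}|^\beta\le c_0+C|z_i-z_{i-1}|^\kappa$. So the steps have bounded length, and $N\ge cR$.

Consider cases (a) and (b) with $\gamma\ge\beta$. For large $R$,
$$S(z_0,z_N)\ge(R-|x_0|)^\beta-c_0-u(x_0)\ge R^\beta/2.$$
Proposition \ref{chain} gives $N\ge cR^d$, which is \eqref{lower}.

Now consider cases (a) and (b) with $\gamma<\beta$. The growth condition and the bound $u(z_N)\ge-c_0$ give a constant $C_3$ with
$$c_0+u(z_i)-u(z_j)\le C_3R^\gamma,\qquad0\le i<j\le N.$$
Put $\Delta=(2C_3R^\gamma)^{1/\beta}$, so that $\Delta=o(R)$. Every step has length at most $\Delta$. Starting from $z_0$, cut the path whenever its distance from the previous cut point first reaches or exceeds $\Delta$. The endpoints of each complete piece are at distance between $\Delta$ and $2\Delta$. For large $R$ there are therefore at least $R/(4\Delta)$ complete pieces.

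Between the endpoints of a complete piece we have $S\ge\Delta^\beta-C_3R^\gamma=C_3R^\gamma$. By Proposition \ref{chain}, the piece has at least $c'R^{\gamma d/\beta}$ steps. Hence $N\ge cR^{1-\gamma/\beta+\gamma d/\beta}$, which again is \eqref{lower}.

Fix $\tau\in(0,c/C_1)$ and suppose that $Z$ is positive somewhere. Let $T'$ be the supremum of the times at which this happens. By continuity, there is $(t_0,x_0)$ with $t_0>\max\{0,T'-\tau\}$ and $Z(t_0,x_0)>0$. Lemma \ref{path} and \eqref{lower} give
$$cR^{\mu_*(d)}\le C_0+C_1\tau R^\mu\qquad\text{for all large }R.$$
This is impossible, because $\mu\le\mu_*(d)$, $\mu_*(d)>0$ and $C_1\tau<c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $K=\R^n$, the inequality $U\le\BN[U]$ gives \eqref{rho} with $\rho=1$. So the three cases of part (i) are cases (c), (b) and (a) of Theorem \ref{comparison}.

In part (ii) we have $\mu_*(d)<1$, which forces $\kappa\ge\beta$ and $\gamma>0$. If $K=\R^n$, apply Theorem \ref{example} with $\rho=1$. If $K$ is not a subspace, apply it with $\rho$ so large that $\mu>\mu_*(d(\rho))$. This is possible because $d(\rho)\to\beta$ as $\rho\to\infty$.
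\end{proof}

\section{Appendix}

Here we prove case (b) of Proposition \ref{chain}. Fix $\rho\ge1$, and write $\lambda=\lambda(\rho)$, $d=d(\rho)$ and $\nu=1/\beta$. The first lemma says that joining two equal blocks, as in Section 2, is at least as efficient as joining two unequal ones.

\begin{lemma}\label{two}
If $x,y>0$ and $E=(x^d+y^d)^{1/d}$, then
$$\rho\,(x^\beta+y^\beta-E^\beta)\le(E-x-y)^\beta.$$
\end{lemma}

\begin{proof}
By homogeneity and symmetry, take $x=t^{1/d}$ and $y=(1-t)^{1/d}$ with $0<t\le\frac12$. Put
$$F_a(t)=t^a+(1-t)^a-1,\qquad a_1=\beta/d<1,\qquad a_2=1/d>1.$$
We must show that $\Lambda=F_{a_1}/(-F_{a_2})^\beta$ is at most $1/\rho$. At $t=\frac12$ we have $x=y=1/\lambda$, and $\Lambda=1/\rho$ by \eqref{lambda}. So it suffices to show that $\Lambda$ increases on $(0,\frac12)$.

Let $X=-\log(1-t)>0$ and $Y=\log\frac{1-t}{t}>0$. For $a>0$, $a\ne1$, we have
$$m_a:=\frac{aF_a}{F_a'}=t+\frac{(1-t)^{a-1}-1}{t^{a-1}-(1-t)^{a-1}}=t+\frac{e^{(a-1)X}-1}{1-e^{-(a-1)Y}}.$$
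Since $1-e^{-s}<s<e^s-1$ for $s>0$, the last fraction lies in $(0,X/Y)$ if $a<1$ and exceeds $X/Y$ if $a>1$. Hence $0<m_{a_1}<m_{a_2}$. As $\beta a_2=a_1$, we conclude that
$$(\log\Lambda)'=a_1\big(1/m_{a_1}-1/m_{a_2}\big)>0.\qedhere$$
\end{proof}

A \emph{staircase} is a sequence $e_0,G_1,e_1,\dots,G_N,e_N$ with \emph{treads} $e_k>0$ and \emph{gaps} $G_k\ge0$, where $N\ge1$. One should picture a climb by $\rho e_k^\beta$ along each tread and a fall by $G_k^\beta$ across each gap. For an index interval $I=[i,j]$, define its length and its net climb by
$$D(I)=\sum_{k=i}^je_k+\sum_{k=i+1}^jG_k,\qquad A(I)=\rho\sum_{k=i}^je_k^\beta-\sum_{k=i+1}^jG_k^\beta.$$
The gaps of $I$ are those with indices $i+1,\dots,j$. The staircase is \emph{admissible} if $A(I)\le\rho D(I)^\beta$ for every $I$. An interval $[i,j]$ with $i<j$ is \emph{tight} if equality holds for it.

Inequalities of this form also occur in optimal matching on the line with a concave cost. The uncrossing argument below is in the spirit of the no-crossing rule of that subject; see McCann \cite{McCann} and Delon, Salomon and Sobolevski \cite{DSS}.

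\begin{lemma}\label{stair}
Every admissible staircase satisfies
$$A([0,N])+D([0,N])^\beta\le2(1+\rho)\Big(\sum_{k=0}^Ne_k^d\Big)^{\beta/d}.$$
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=1$, sub-additivity of $s\mapsto s^\beta$ bounds the left side by $(1+\rho)(e_0^\beta+e_1^\beta)$, which is enough.

Let $N\ge2$ and put $s_k=G_k^\beta$. Keep the treads and the sum $\sum s_k$ fixed. The admissible vectors $(s_k)$ then form a non-empty compact set. Choose one that maximizes $\sum s_k^\nu$. This preserves $A([0,N])$ and does not decrease $D([0,N])$, so it suffices to treat the new staircase. Admissibility of $[k-1,k]$ forces $s_k>0$ for every $k$.

\emph{Two tight intervals $I,I'$ with a common gap are nested.} Suppose that they are not. We have
$$A(I\cup I')+A(I\cap I')=A(I)+A(I'),$$
and the same identity holds for $D$. Moreover, $D(I\cap I')$ is strictly smaller than both $D(I)$ and $D(I')$. By strict concavity,
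$$A(I\cup I')+A(I\cap I')=\rho D(I)^\beta+\rho D(I')^\beta>\rho D(I\cup I')^\beta+\rho D(I\cap I')^\beta.$$
This contradicts admissibility.

\emph{Some interval $[k-1,k]$ is tight.} Suppose not. Choose two distinct gaps $k,l$ in a minimal tight interval, or any two distinct gaps if no interval is tight. By nesting, every tight interval that contains one of these gaps contains both. Assume that $s_k\ge s_l$, and replace $(s_k,s_l)$ by $(s_k+\delta,s_l-\delta)$ with $\delta>0$ small. This strictly increases $s_k^\nu+s_l^\nu$. On tight intervals, $A$ is unchanged and $D$ does not decrease. The other inequalities persist for small $\delta$. This contradicts maximality.

Now take a tight interval $[k-1,k]$, and write $x=e_{k-1}$ and $y=e_k$. Replace $x,G_k,y$ by the single tread $\bar e=x+G_k+y$. Its length and climb equal those of the interval it replaces. So the new staircase is admissible, has $N-1$ gaps, and has the same total length and net climb. Tightness reads
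$$\rho\bar e^{\,\beta}+(\bar e-x-y)^\beta=\rho(x^\beta+y^\beta).$$
The left side is increasing in $\bar e$, so Lemma \ref{two} gives $\bar e^{\,d}\le x^d+y^d$. The induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{chain}, case {\rm(b)}]
Increase $c_0$ so that it is at least the constant $C$ in \eqref{rho}. Put $u_k=u(z_k)$ and $a_k=|z_k-z_{k-1}|^\beta$. Then $u_k-u_{k-1}\le c_0-a_k$. Choose $\eta\in(0,1)$, and then $B>c_0$, such that
$$2\rho(1-\eta^\nu)^\beta\le\eta,\qquad B+3c_0\le2^\beta B,\qquad B+c_0\le(B-c_0)/\eta.$$
Define a staircase by
$$e_0=\dots=e_N=(B/\rho)^\nu,\qquad G_k=s_k^\nu,\qquad s_k=B-(u_k-u_{k-1})\ge a_k+B-c_0.$$
For $I=[i,j]$ we have $A(I)=B+u_j-u_i$.

We check admissibility for $i<j$. Below, $k$ ranges over $i<k\le j$. Put $P=(\sum a_k^\nu)^\beta$, so that $P^\nu$ is the length of the polygon $z_i,\dots,z_j$.

Suppose first that $a_m\ge\eta P$ for some $m$ in this range. The parts of the polygon before and after step $m$ each have length at most $(1-\eta^\nu)P^\nu$. Applying \eqref{rho} to these two parts gives
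$$u_j-u_i\le2c_0+2\rho(1-\eta^\nu)^\beta P+c_0-\eta P\le3c_0.$$
Since $I$ contains at least two treads, $A(I)\le2^\beta B\le\rho D(I)^\beta$.

Otherwise $a_k<\eta P$ for all $k$, and in particular $P>0$. Since $\sum(a_k/P)^\nu=1$, H\"older's inequality gives
$$D(I)^\beta\ge\Big(\sum s_k^\nu\Big)^\beta\ge\sum s_k\Big(\frac{a_k}P\Big)^{\nu-1}\ge P+(B-c_0)\sum\Big(\frac{a_k}P\Big)^{\nu-1}\ge P+\frac{B-c_0}\eta.$$
Using $\rho\ge1$ and \eqref{rho}, we obtain $\rho D(I)^\beta\ge\rho P+B+c_0\ge A(I)$.

Thus the staircase is admissible. Since $G_k\ge|z_k-z_{k-1}|$, Lemma \ref{stair} yields
$$S(z_0,z_N)\le A([0,N])+D([0,N])^\beta\le2(1+\rho)\frac B\rho\,(N+1)^{\beta/d}.\qedhere$$
\end{proof}

\section{Concluding Remarks}

For the cost $\ell_0+|\xi|^\beta$, and in the three cases of Theorem \ref{main}, the same critical exponent governs comparison with classical super-solutions, comparison with modified super-solutions, and uniqueness. Comparison holds at the critical exponent itself.

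Theorems \ref{example} and \ref{comparison}(b) give a finer statement when $K$ is not a subspace and $\kappa\ge\beta$. Among functions in $\cV(\gamma,\kappa)$ that satisfy \eqref{rho} with a given $\rho\ge1$, the critical exponent is $\mu_*(d(\rho))$. For $\gamma>0$ it therefore depends on the H\"older constant as well as on the H\"older exponent.

One case is not settled here. If $K$ is a non-zero proper linear subspace and $\kappa\ge\beta$, we have shown comparison for $\mu\le\mu_*(\beta)$ and non-uniqueness for $\mu_*(d(1))<\mu\le1$. We have not determined what happens in between.

\end{document}
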